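# Tight lower bounds for enumeration with linearized capacities on random collapsing knapsack instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the collapsing knapsack problem the capacity $b(k)$ decreases with the number $k$ of packed items. Pferschy, Pisinger and Woeginger solve it by dynamic programming in time $O(n^2b(1))$ and suggest improvements through tighter bounds and an expanding core. We determine how much is gained when the tighter bounds come from linearizing $b$. We use their random test instances, scaled so that a constant fraction of the $n$ items is packed, with weight range between a large constant and $n^{1/5}$ and value range at least $n$.

With probability arbitrarily close to 1, item-by-item dynamic programming in the best item order generates $\Theta(n^2b(1))$ states if the bound ignores the further collapse, as theirs does. It generates $\Theta(n^{5/4}b(1))$ states if $b$ is linearized once, and $\Theta(n\,b(1)\log n)$ states if $b$ is linearized anew for every state. The smallest trees that branch on single variables have $2^{\Theta(n)}$, $2^{\Theta(n^{3/4})}$ and $2^{\Theta(n^{2/3})}$ nodes. The lower bounds hold even if the linearized 0–1 problems are solved exactly.

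*Keywords:* Collapsing knapsack problem; Dynamic programming; Branch-and-bound; Probabilistic analysis

## 1. Introduction

Given $n$ items with positive values $c_i$ and weights $a_i$, and a nonincreasing capacity function $b$, the 0–1 *collapsing knapsack problem* reads

$$\text{(CKP)}\qquad \text{maximize } cx\quad\text{subject to}\quad ax\le b(|x|),\quad x\in\{0,1\}^n,$$

where $cx=\sum c_ix_i$, $ax=\sum a_ix_i$ and $|x|=\sum x_i$.

The problem goes back to Posner and Guignard [14]. Fayard and Plateau [8] solved it by implicit enumeration, with bounds from an outer linearization of $b$. Pferschy, Pisinger and Woeginger [12] gave a reduction to a standard knapsack problem (SKP), whose coefficients were later decreased by Iida and Uno [10]. They also gave an $O(n^2b(1))$ dynamic program (DCKP) and proposed three ways to improve it: tighter upper bounds, bounds on the number of items, and an expanding core in the spirit of [1, 13].

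For ordinary random knapsacks such techniques are provably effective. Core algorithms run in almost linear expected time [2], and branch-and-bound trees have polynomial size with good probability [3, 7]. We are not aware of a corresponding analysis for CKP.

We use the generator of [12]. The values are uniform in $\{1,\dots,c'\}$ and the weights are uniform in $\{1,\dots,a'\}$. The capacities $b(1)\ge\dots\ge b(m)$ are $m$ sorted uniform numbers from $\{1,\dots,b'\}$. All draws are independent, $b(k)=0$ for $k>m$, and we put $b(0)=b'$. We fix $\beta>0$ and $0<\mu\le1$ and assume throughout that $n$ is large and

$$m=\lceil\mu n\rceil,\qquad b'=\lceil\beta na'\rceil,\qquad a_0\le a'\le n^{1/5},\qquad c'\ge n,\tag{1}$$

where $a_0=a_0(\beta,\mu)$ is a sufficiently large constant. The time bound of DCKP is then $O(n^3a')$.

Our main result is Table 1. For every $\varepsilon>0$ it holds with probability at least $1-\varepsilon$, with constants depending only on $\beta,\mu,\varepsilon$.

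**Table 1.** Size of the smallest enumeration under (1)

| Type of upper bound | States, best item order | Nodes, best variable branching |
|---|---|---|
| 0: further collapse ignored | $\Theta(n^3a')$ | $2^{\Theta(n)}$ |
| 1: linearized once | $\Theta(n^{9/4}a')$ | $2^{\Theta(n^{3/4})}$ |
| 2: linearized for each state | $\Theta(n^2a'\log n)$ | $2^{\Theta(n^{2/3})}$ |

In particular, DCKP attains its worst-case bound on these random instances. Informally, $b$ is a straight line plus a random walk. Linearizing it over $\ell$ cardinalities overestimates the capacity by about $\sqrt\ell$ items, while changing $\ell$ items of a good solution costs about $\ell^2/n$ item values. The two effects balance at $\ell=n^{2/3}$, as in Chernoff's cube root law [4].

The closest earlier lower bounds concern ordinary knapsacks. Chvátal [5] combines dominance with fathoming, as we do, but uses exponentially large weights. Krishnamoorthy and Pataki [11] construct instances that are hard for variable branching and easy for branching on one linear form. We borrow the reduced cost identity (2) and its use for counting solutions from [7, 9].

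Section 2 defines the enumeration schemes and Section 3 describes the random instances. The lower bounds are proved in Section 4 and matched in Section 5. Section 6 shows that a fixed number of rounds of cardinality bounding does not improve the last row of Table 1. It also shows that, outside one curve of parameters $(\beta,\mu)$, SKP needs $2^{\Omega(n)}$ nodes under its linear relaxation.

These are results about classes of methods. They do not cover algorithms that treat each cardinality separately, such as that of Della Croce, Salassa and Scatamacchia [6], or that add many items in one step.

## 2. Enumeration schemes and upper bounds

A *state* $(F,y)$ consists of a set $F$ of fixed items and a vector $y\in\{0,1\}^F$. The other items are *free*. A *completion* is a vector $x\in\{0,1\}^n$ that agrees with $y$ on $F$. Let

$$P(F,y)=\operatorname{conv}\{(|x|,ax) : x\text{ is a feasible completion of }(F,y)\},$$

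and let $P$ be this polygon for the *root* $F=\emptyset$. With maxima taken over completions $x$, define

$$V_0=\max\{cx: ax\le b(|y|+1)\},$$
$$V_1=\max\{cx:(|x|,ax)\in P\},\qquad V_2=\max\{cx:(|x|,ax)\in P(F,y)\}.$$

An empty maximum is $-\infty$, and all three are set to $-\infty$ if no feasible completion exists. Thus $V_2$ imposes *every* linear inequality in $|x|$ and $ax$ that is valid for the feasible completions, and solves the resulting 0–1 problem exactly.

For an interval $J$, let $\hat b_J$ be the least concave function on $J$ that is at least $b$ at the integers. Consider the linear program that maximizes $cx$ over fractional completions with $|x|\in J$ and $ax\le\hat b_J(|x|)$. Call its value $L_1$ for $J=[0,m]$, and $L_2$ for $J=[\,|y|,\min\{m,|y|+n-|F|\}\,]$. Put $L_0=+\infty$. Clearly $V_q\le L_q$.

A *bound of type $q$* is any function $u$ of the state with $V_q\le u\le L_q$. The bound in Proposition 4 of [12] has type 0.

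Let $z^*$ be the optimal value. A state is *open* if $u>z^*$, and is fathomed otherwise. A weaker incumbent than $z^*$ would fathom fewer states. We consider two schemes.

- A *branch-and-bound tree* splits every open state that has a free item on one such item, chosen arbitrarily.
- A *dynamic program* adds the items one at a time, in an order that may depend on the instance. At each stage it extends all listed states in both ways and deletes fathomed and dominated states. Its size is the total length of its lists.

Here $y'$ *dominates* $y$ if $|y'|\le|y|$, $ay'\le ay$ and $cy'\ge cy$. Among states with the same triple $(|y|,ay,cy)$, one is kept. A state is *efficient* if no vector in $\{0,1\}^F$ with a different triple dominates it.

**Lemma 1.** *Let $u\ge V_q$, and let $F$ be the set of fixed items at some stage. If $(F,y)$ is efficient and $V_q(F,y)>z^*$, then its triple occurs in the list of that stage.*

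**Proof.** The value $V_q$ depends only on $F$ and the triple, and it does not decrease when an item is freed. The restriction of $y$ to the previous stage is also efficient, so by induction its triple was listed. One extension of that listed state has the triple of $y$. It is open, and no other triple dominates it. □

## 3. Structure of the random instances

From now on we divide all values by $c'$ and all weights and capacities by $a'$, keeping their names. Hence $a_i,c_i\in(0,1]$, and weights are multiples of $1/a'$.

Call the items *regular* if, for every possible weight and every interval $I\subseteq[0,1]$ of length at least $n^{-1/2}$, the number of items of that weight with $c_i\in I$ lies between $n|I|/(2a')$ and $2n|I|/a'$.

**Lemma 2.** *The items are regular with probability $1-o(1)$.*

**Proof.** Suppose that $|I|\ge n^{-1/2}/2$ and the endpoints of $I$ are multiples of $1/n$. The count is binomial with mean $(1+o(1))n|I|/a'=\Omega(n^{3/10})$. By Chernoff's inequality, all these $O(n^3)$ counts are within 10% of their means with probability $1-o(1)$. Every other interval in question lies between two such intervals of almost the same length. □

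We fix regular items. Put $s=\beta/\mu$ and $v_i=a_i+s$. Since $b(k)$ is close to $\beta n-sk$, the constraint is close to $vx\le\beta n$.

Sort the items by nonincreasing $c_i/v_i$. Let $x^\circ$ be the longest prefix with $vx^\circ\le\beta n$, let $k^\circ=|x^\circ|$, and let $\lambda$ be the ratio of the first excluded item. These quantities do not depend on the capacities. Define

$$r_i=|c_i-\lambda v_i|,\qquad r(x)=\sum_i r_i|x_i-x_i^\circ|,$$
$$e(x)=ax-b(k^\circ)+s(|x|-k^\circ),\qquad \zeta(k)=b(k)-b(k^\circ)+s(k-k^\circ).$$

A 0–1 vector $x$ is feasible if and only if $|x|\le m$ and $e(x)\le\zeta(|x|)$. With $Z=cx^\circ-\lambda e(x^\circ)$, every $x\in[0,1]^n$ satisfies

$$cx=Z+\lambda e(x)-r(x).\tag{2}$$

We *rank* the items by increasing $r_i$, and call $N(R)=\{i:r_i\le R/n\}$ the *core* at scale $R$. For a constant $\omega\le1/3$, an item is *light* if $a_i\le\omega$ and *heavy* if $2\omega<a_i\le3\omega$. Splitting both kinds according to $x_i^\circ$ gives four *groups*.

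**Lemma 3.** *There are positive constants $\delta_0,\delta_1,\omega,\eta$, depending only on $\beta$ and $\mu$, with the following properties.*

(a) *$\delta_0\le\lambda\le(1-\delta_0)/s$ and $\delta_0n\le k^\circ\le m-\delta_0n$.*

(b) *For $R\ge\sqrt n$, each weight occurs at most $4R/a'$ times in $N(R)$. If also $R\le\delta_1n$, each group has at least $4\eta R$ members in $N(R)$.*

(c) *If a 0–1 vector $x$ differs from $x^\circ$ in exactly $h$ items, all of rank above $j$, and $j+h\ge n^{2/3}$, then $r(x)\ge h(j+h)/(32n)$.*

**Proof.** (a) We have $vx^\circ=\beta n-O(1)$, and regularity gives $\sum v_i\ge n/4+\beta n$. Hence $x^\circ$ packs $\Omega(n)$ items and omits $\Omega(n)$ items. Packed items have $c_i\ge\lambda s$, and omitted ones have $c_i\le\lambda(1+s)$. Regularity now gives both bounds on $\lambda$. It also shows that any $\Omega(n)$ items have total weight $\Omega(n)$. Thus $sk^\circ\le\beta n-ax^\circ\le sm-\Omega(n)$.

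(b) Core items of one weight have their values in an interval of length $2R/n$, which gives the first claim. Take $\omega=\min\{1/3,s\delta_0/6\}$. For a weight $a\le3\omega$, the threshold $\lambda(a+s)$ lies in $[\delta_0s,1-\delta_0/2]$. For small $\delta_1$ there are therefore at least $R/(2a')$ core items of this weight on either side of the threshold. Each group covers at least $\omega a'/2$ weights, so $\eta=\omega/16$ will do.

(c) By (b) with $R=i/8$, the item of rank $i\ge8\sqrt n$ has reduced cost above $i/(8n)$. At least $h/2$ of the changed items have rank at least $(j+h)/2$. □

For a state $(F,y)$, let $\bar y$ be the completion that follows $x^\circ$ on the free items. The *displacement* of the state is $(|\bar y|-k^\circ,\ a\bar y-ax^\circ)$. The state is *$(R,H)$-near* if

- it fixes at most $2\eta R$ items of $N(R)$,
- its displacement has $\ell_1$-norm at most $H$, and
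- $r(\bar y)\le HR/n$.

**Lemma 4.** *There is a constant $M_1\ge1/\eta$ with the following property. Let $\sqrt n\le R\le\delta_1n$ and $H\ge\max\{1,|e(x^\circ)|\}$. Let an integer $k$ and a real $t$ satisfy*

$$\Delta:=|k-k^\circ|+|t|+H\le R/M_1.$$

*Then every $(R,H)$-near state has a completion $x$ with*

$$|x|=k,\qquad t-1\le e(x)\le t,\qquad r(x)\le M_1\Delta R/n.$$

*Moreover, $x$ packs at least $2\eta R$ free items and omits at least $2\eta R$ free items.*

**Proof.** Start from $\bar y$ and change at most $\Delta$ free light core items to reach cardinality $k$. Now $|e-t|=O(\Delta)$. Exchanging a light core item for a heavy one, or conversely, keeps the cardinality and moves $e$ in the desired direction by an amount between $\omega$ and 1. So $O(\Delta)$ exchanges bring $e$ into $[t-1,t]$.

For large $M_1$ we change at most $\eta R$ items, and by Lemma 3(b) each group has at least $2\eta R$ free core members. This also gives the last claim. Each change adds at most $R/n$ to $r$. □

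We call this *steering to $(k,t)$*. Steering to $(k^\circ,0)$ yields a feasible completion.

We now turn to the capacities. Fix $\varepsilon>0$; further constants may depend on it. Put

$$D(\ell)=\max\{|\zeta(k)|:0\le k\le m,\ |k-k^\circ|\le\ell\},\qquad G(j)=\sup_{\ell\ge j}\frac{D(\ell)+1}{\ell}.$$

For a constant $\delta\in(0,1)$, call a scale $\ell$ *good* if there are integers $k^-\in[k^\circ-\ell,k^\circ-\delta\ell]$ and $k^+\in[k^\circ+\delta\ell,k^\circ+\ell]$ with $\zeta(k^\pm)\ge\delta\sqrt\ell$.

**Lemma 5.** *There are constants $M\ge1$ and $\delta,\delta'>0$, and an event $E$ of probability at least $1-\varepsilon$, such that*

(a) *$|e(x^\circ)|\le M\sqrt n$ on $E$;*

(b) *$\mathbb E[G(j)^2\mathbf 1_E]=O(1/j)$ for $j\ge1$;*

(c) *for each $\ell\in[\sqrt n,\delta'n]$, the probability that $E$ holds and $\ell$ is not good is at most $\varepsilon$.*

**Proof.** Let $S_k$ be the partial sums of independent exponential variables of mean 1, and let $X_k=S_k-k$. By the standard representation of uniform order statistics, we may take

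$$b(k)=b'/a'-\sigma S_k+O(1)\quad(0\le k\le m),\qquad\sigma=\frac{b'}{a'S_{m+1}}.$$

Consequently

$$\zeta(k)=-\sigma(X_k-X_{k^\circ})+(s-\sigma)(k-k^\circ)+O(1)\tag{3}$$

and $e(x^\circ)=(\sigma-s)k^\circ+\sigma X_{k^\circ}+O(1)$. Let $E$ be the event that $|\sigma-s|\le M/\sqrt n$ and $|e(x^\circ)|\le M\sqrt n$. By Chebyshev's inequality, it has the required probability for large $M$. This proves (a).

On $E$, the second term of (3) is at most $M\sqrt{|k-k^\circ|}$ in absolute value. Doob's inequality therefore gives $\mathbb E[D(\ell)^2\mathbf 1_E]=O(\ell)$. Now (b) follows from

$$G(j)^2\le\sum_{p\ge0}\frac{(D(2^{p+1}j)+1)^2}{(2^pj)^2}.$$

For Brownian motion $W$, the probability that $\max_{\delta\le t\le1}W(t)>4\delta/s$ tends to 1 as $\delta\to0$. Choose $\delta$ so that it exceeds $1-\varepsilon/4$. By Donsker's theorem, with probability at least $1-\varepsilon$, both intervals in the definition of a good scale contain a $k$ with $X_{k^\circ}-X_k\ge4\delta\sqrt\ell/s$. On $E$, the first term of (3) is then at least $2\delta\sqrt\ell$. The second is at most $M\sqrt{\delta'\ell}$ in absolute value. Taking $\delta'=\min\{\delta_0,(\delta/(2M))^2\}$ proves (c). □

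From here on we exclude a bounded number of events, each of probability at most $2\varepsilon$. Since $\varepsilon$ is arbitrary, this suffices for our theorems. In particular we assume $E$. With $j_2=\lceil n^{2/3}\rceil$, Lemma 5(b) and Markov's inequality let us assume

$$D(n)=O(\sqrt n),\qquad\sum_{j=j_2}^nG(j)^2=O(\log n),\qquad\sum_{p\ge0}2^{p/2}G(2^pj_2)^2=O(1/j_2).\tag{4}$$

The root is near for all $R$ and $H$. Taking $H=M\sqrt n$ and $R=M_1\Delta$, we can steer from the root with

$$r(x)=O(\Delta^2/n)\qquad\text{whenever }\Delta=|k-k^\circ|+|t|+M\sqrt n=o(n).\tag{5}$$

**Lemma 6.** *We have $Z-O(1)\le z^*\le Z+O(n^{1/3})$, and every optimal solution has $k^\circ+O(n^{2/3})$ items.*

**Proof.** Steering from the root to $(k^\circ,0)$ gives the first inequality, by (2) and (5). Let an optimal $x$ differ from $x^\circ$ in $h$ items. Then $e(x)\le D(h)$, and so $r(x)\le\lambda D(h)+O(1)$.

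If $h\ge j_2$, Lemma 3(c) gives $h^2/n=O(hG(j_2))$. Since $G(j_2)=O(n^{-1/3})$ by (4), we have $h=O(n^{2/3})$ in all cases. Finally,

$$z^*\le Z+\lambda D(h)\le Z+\lambda\max\{h,j_2\}G(j_2)=Z+O(n^{1/3}).\qquad\square$$

## 4. Lower bounds on the enumeration

Call $(R,H)$ *safe for type $q$* if $n^{3/5}\le H\le\eta R$, $R\le\delta_1n$, and every $(R,H)$-near state has $V_q>z^*$.

**Lemma 7.** *There are safe pairs of the following sizes.*

(a) *For type 0: $R=\rho n$ and $H=\Theta(R)$, for every sufficiently small constant $\rho>0$.*

(b) *For type 1: $R=n^{3/4}$ and $H=\Theta(R)$, outside an event of probability at most $\varepsilon$.*

(c) *For type 2: $R=3M_1\ell$ and $H=\Theta(n/\sqrt\ell)$, for every good $\ell\in[\Lambda n^{2/3},n^{3/4}]$, where $\Lambda$ is a large constant.*

**Proof.** In each case, steering to $(k^\circ,0)$ shows that near states have a feasible completion.

(a) Put $H=R\min\{1/(2M_1),s\eta/2\}$ and steer a near state to $(k^\circ,H)$. The completion $x$ packs at least $2\eta R$ free items, so

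$$|y|\le k^\circ-2\eta R.\tag{6}$$

Hence

$$b(|y|+1)\ge b(k^\circ)+s(2\eta R-1)-D(n)\ge b(k^\circ)+H\ge ax.$$

Also $r(x)\le2M_1\rho H\le\lambda H/2$ for small $\rho$. By (2) and Lemma 6, $V_0\ge cx\ge Z+\lambda H/2-\lambda>z^*$.

(c) Put $g=\delta\sqrt\ell$ and $H=\lambda gn/(4M_1R)$. For large $\Lambda$ we have $\max\{g,n^{3/5}\}\le H\le\ell$. Steer a near state to each of the four points $(k^\pm,g)$ and $(k^\pm,0)$, which is possible because $\Delta\le3\ell$. The four completions are feasible, since $\zeta(k^\pm)\ge g$. In the affine coordinates $(|x|,e(x))$ it follows that

$$P(F,y)\supseteq[k^\circ-\delta\ell,\ k^\circ+\delta\ell]\times[0,\ g-1].\tag{7}$$

Now steer to $(k^\circ,g-1)$. By (7), the resulting $x$ is admitted in the definition of $V_2$. It has $r(x)\le2M_1HR/n=\lambda g/2$. Thus $cx\ge Z+\lambda g/2-2\lambda$, which exceeds $z^*$ for large $\Lambda$.

(b) Choose $\ell=n\min\{\delta',\delta_1/(3M_1)\}$ and exclude the event that $\ell$ is not good. The argument for (7), applied to the root with $H=M\sqrt n$ and the core $N(3M_1\ell)$, shows that $P$ contains the rectangle in (7), now with $g=\Theta(\sqrt n)$.

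Let $R=n^{3/4}$, and let $H$ be a small constant multiple of $R$. Steering a near state to $(k^\circ,g-1)$ gives $r(x)\le2M_1HR/n\le\lambda g/2$. Hence $V_1>z^*$. □

**Lemma 8.** *If $(R,H)$ is safe for type $q$, every branch-and-bound tree with $u\ge V_q$ has at least $2^{\lfloor H/2\rfloor}$ nodes.*

**Proof.** Descend from the root, following $x^\circ$ on items outside $N(R)$ and choosing arbitrarily on core items. Stop when $\lfloor H/2\rfloor$ core items are fixed. Every state on the way is near, hence open, so the descent cannot end earlier. Different choices lead to different nodes. □

For dynamic programming we must also show that many near states escape dominance, whichever items have been fixed.

**Lemma 9.** *Let $(R,H)$ be one of the safe pairs of Lemma 7 for type $q$, with $\rho$ sufficiently small if $q=0$. Every dynamic program with $u\ge V_q$ has at least $\eta R-1$ stages with $\Omega(H^2a')$ states each.*

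**Proof.** Consider a stage at which a core item is added and $N'=F\cap N(R)$ has between $\eta R$ and $2\eta R$ members. There are at least $\eta R-1$ such stages.

For $i\in F$ put $w_i=(1,a_i)$ if $x_i^\circ=0$, and $w_i=-(1,a_i)$ otherwise. Describe a state by its changes $\xi_i=|y_i-x_i^\circ|$, so that its displacement is $\sum\xi_iw_i$. Define the convex function

$$\psi(o)=\min\Big\{\sum_{i\in F} r_i\xi_i:\ \sum_{i\in F}\xi_iw_i=o,\ \xi\in[0,1]^F\Big\}.$$

*A square on which $\psi$ is small.* Sort $N'$ by weight. By Lemma 3(b), its middle third contains at least $\eta a'/12$ different weights. For large $a_0$, weights in the first and last thirds therefore differ by at least $\eta/20$. In each of these two thirds choose at least $\eta R/7$ items with the same $x_i^\circ$. The two means $\bar w_1,\bar w_2$ of their vectors satisfy $|\det(\bar w_1,\bar w_2)|\ge\eta/20$.

Spreading the changes evenly over the chosen items shows that

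$$0\le\psi(o)\le\frac{HR}{4n},\quad\|o\|_1\le\frac H2\qquad\text{for }o=t_1\bar w_1+t_2\bar w_2,\quad 0\le t_1,t_2\le\frac H8.$$

This parallelogram contains an axis-parallel square of side $3\gamma H$, where $\gamma>0$ depends only on $\eta$. In the concentric square of side $\gamma H$, take a grid of spacing 7. It has $\Omega(H^2)$ points.

*Efficient states near a grid point.* For a grid point $o$, let $\xi$ be a basic optimal solution for $\psi(o)$, and let $\theta\in\mathbb R^2$ be an optimal dual vector. Since $\theta$ is a subgradient of $\psi$ at $o$,

$$\|\theta\|_\infty\le R/(4\gamma n).$$

Put $\pi=\lambda(s,1)-\theta$ and $\lambda_1=\lambda\min\{1,s\}/2$. As $R/n$ is small, both coordinates of $\pi$ are at least $\lambda_1$. Define

$$r_i'=|r_i-\theta w_i|=|c_i-\pi_1-\pi_2a_i|.$$

At most two coordinates of $\xi$ are fractional, and these have $r_i'=0$. Round them down to obtain $\xi^0$. By complementary slackness, a state with changes $\xi'$ and displacement $o'$ has value

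$$\text{const}+\pi o'-\sum_{i\in F}r_i'|\xi_i'-\xi_i^0|.\tag{8}$$

Call $i\in F$ *cheap* if $r_i'<\lambda_1/a'$. Flip one cheap coordinate $i$ of $\xi^0$, and let $o_i$ be the resulting displacement. Any other state displacement $o'\le o_i$ has $\pi o'\le\pi o_i-\lambda_1/a'$. By (8), states with such a displacement have strictly smaller value. Therefore a best state with displacement $o_i$ is efficient.

This state is also near. Indeed $\|o_i-o\|_\infty\le3$, and by (2) its reduced cost is at most $\psi(o)+r_i\le HR/(4n)+O(1)\le HR/n$. By Lemma 1, its triple is listed.

Different grid points, and cheap items of different weights, give different displacements. It remains to show that, for at least half of the grid points, the cheap items have $\Omega(a')$ different weights.

*Types 1 and 2.* Every $i\in N'$ has $r_i'=O(R/n)=O(n^{-1/4})=o(1/a')$ and is cheap. The set $N'$ contains at least $\eta a'/4$ different weights.

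*Type 0.* Here $H=\Theta(n)$. Let $d=7\lceil\kappa n/a'\rceil$ for a small constant $\kappa>0$, and put

$$T(o)=\psi(o+(d,0))+\psi(o-(d,0))-2\psi(o)\ge0.$$

Each grid row splits into progressions of step $d$, each with $\Omega(n/d)$ points. Along a progression the sum of $T$ telescopes, and by convexity it is at most $2d\cdot R/(4\gamma n)$. Hence at least half of the grid points have $T(o)\le M_2d^2/n$, where $M_2\ge1$ does not depend on $\kappa$.

For such a point, let $\xi'$ be optimal for $\psi(o+(d,0))$. Then $\sum|\xi_i'-\xi_i|\ge d$, while

$$\sum r_i'|\xi_i'-\xi_i|=\psi(o+(d,0))-\psi(o)-\theta_1d\le T(o).$$

So at least $d/2$ items have $r_i'\le2M_2d/n$, and they are cheap for small $\kappa$. Those of one weight have their values in an interval of length $4M_2d/n\ge n^{-1/2}$. By regularity there are at most $8M_2d/a'$ of them. Thus at least $a'/(16M_2)$ weights occur. □

**Theorem 10.** *Assume (1) and let $\varepsilon>0$. With probability at least $1-\varepsilon$, the following holds for $q=0,1,2$ and all bounds $u\ge V_q$. Every dynamic program has size*

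$$\Omega(n^3a'),\qquad\Omega(n^{9/4}a'),\qquad\Omega(n^2a'\log n),$$

*respectively, and every branch-and-bound tree has $2^{\Omega(n)}$, $2^{\Omega(n^{3/4})}$, $2^{\Omega(n^{2/3})}$ nodes, respectively.*

**Proof.** For $q=0,1$, combine Lemmas 7–9. For trees with $q=2$, exclude the event that $\ell=\Lambda n^{2/3}$ is not good and apply Lemma 8.

For dynamic programs with $q=2$, fix any $\alpha\in(2/3,3/4]$. Consider the $\Theta(\log n)$ powers of 4 in $[\Lambda n^{2/3},n^\alpha]$. By Lemma 5(c) and Markov's inequality, at least half of them are good, outside an event of probability $2\varepsilon$.

For each good $\ell$, select $\lfloor\eta R/2\rfloor$ of the stages given by Lemma 9. Each has $\Omega(n^2a'/\ell)$ states. All smaller scales together select at most $\eta R/6$ stages, so $\Omega(\ell)$ of the selected stages are new. Each good scale therefore adds $\Omega(n^2a')$ states. □

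The first bound applies to the complete algorithm DCKP. Its Proposition 5 only removes states with more items than an optimal solution. By (6) and Lemma 6, neither the states counted above nor their restrictions are affected.

An expanding core is a particular choice of item order, combined with bound tests that skip items. None of the counted stages can be skipped in this way. At the preceding stage, the restriction of $x^\circ$ is efficient and near, and both of its extensions are open.

## 5. Matching upper bounds

One item order attains all entries of Table 1. It begins with the items farthest from the threshold and leaves the core until last.

**Theorem 11.** *Assume (1) and let $\varepsilon>0$. Fix the items in order of decreasing rank. With probability at least $1-\varepsilon$, for all bounds of type $0,1,2$, the dynamic program has size $O(n^3a')$, $O(n^{9/4}a')$, $O(n^2a'\log n)$, respectively. The tree has $2^{O(n)}$, $2^{O(n^{3/4})}$, $2^{O(n^{2/3})}$ nodes, respectively.*

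**Proof.** A list contains at most one state for each displacement. If its states differ from $x^\circ$ in at most $h$ items, its length is therefore $O((h^2+1)a')$. The claims for type 0 are now immediate.

Put $j_1=\lceil n^{3/4}\rceil$ and recall that $j_2=\lceil n^{2/3}\rceil$. For $q\in\{1,2\}$, consider an open state with $j\ge j_q$ free items that differs from $x^\circ$ in $h$ items.

For $q=2$, its interval $J$ lies within distance $j+h$ of $k^\circ$. The line $b(k^\circ)-s(k-k^\circ)+D(j+h)$ majorizes $b$ on $J$, so every $x$ admitted in $L_2$ has $e(x)\le D(j+h)$. By (2) and Lemmas 3(c) and 6,

$$\frac{h(j+h)}{32n}\le r(\bar y)\le\lambda D(j+h)+O(1).$$

Hence $h\le h_j:=M_3nG(j)$ for a constant $M_3$. For $q=1$, the same argument with $D(n)=O(\sqrt n)$ gives $h\le h_j:=M_3n^{3/2}/j$.

In both cases $h_j$ is nonincreasing and, by (4),

$$h_{2^pj_q}=O(2^{-p/4}j_q)\qquad(p\ge0).\tag{9}$$

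A generated state with fewer than $j_q$ free items descends from an open state with $j_q$ free items, so it has $O(j_q)$ changes. The dynamic program thus has size

$$O\Big(a'\Big(j_q^3+\sum_{j=j_q}^n(h_j^2+1)\Big)\Big).$$

This is $O(n^{9/4}a')$ for $q=1$, and $O(n^2a'\log n)$ for $q=2$ by (4).

An open tree node has at most $h_{2^pj_q}$ changes among the ranks in $(2^pj_q,2^{p+1}j_q]$. For $0<t\le1$, a set of $j$ elements has at most $t^{-h}\exp(tj)$ subsets of size at most $h$. Taking $t=4^{-p}$ and using (9), the number of possible vectors $\bar y$ is at most

$$2^{j_q}\prod_{p\ge0}\exp\big(O(p\,2^{-p/4}j_q)+2^{-p}j_q\big)=2^{O(j_q)}.$$

The tree has at most $n+1$ levels, and each node other than the root has an open parent. □

This proof uses only an incumbent of value $Z-O(1)$, which Lemma 6 constructs. The sizes in Theorem 11 can therefore be reached without knowing $z^*$. They count states and do not include the time needed to evaluate the bounds.

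## 6. Cardinality bounds and the reduction to a standard knapsack problem

Suppose that the optimal cardinality is known to lie in an interval $I$. Define $P^I$ and $V_2^I$ like $P$ and $V_2$, regarding only solutions with $|x|\in I$ as feasible.

Proposition 5 of [12] supplies a first interval. Sort the items by nonincreasing $c_i/a_i$, and let $h$ be the length of the longest feasible prefix. That interval is $I_0=[0,K]$, where $K\ge h$ is the largest index whose capacity holds this prefix.

A *tightening round* replaces $I_t$ by the smallest interval $I_{t+1}$ containing $|x|$ for all $x\in\{0,1\}^n$ with $(|x|,ax)\in P^{I_t}$ and $cx\ge z^*$. These are the best cardinality bounds implied by the linearized problem and the optimal value.

**Proposition 12.** *Assume (1), and fix $t\ge0$ and $\varepsilon>0$. With probability at least $1-\varepsilon$, the lower bounds of Theorem 10 for $q=2$ hold for all $u\ge V_2^{I_t}$, with constants that also depend on $t$.*

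**Proof.** For any fixed $\alpha\in(2/3,3/4]$, the proof for $q=2$ uses only completions whose cardinality is within $n^\alpha$ of $k^\circ$. It suffices to show that $I_t$ contains such a range.

Consider $I_0$ first. With $d=\lceil n^{4/5}\rceil$, steer from the root to $(k^\circ+d,sd/2)$. By (2) and (5), the resulting $x$ has $cx>z^*+1$ and $ax\le b(k^\circ)-sd/2$. Suppose that $h\le k^\circ+n^{3/4}$. Then $b(h+1)\ge b(k^\circ)-O(n^{3/4})\ge ax$. The $h+1$ items of best ratio weigh more than $b(h+1)$, so their value is at least $cx>z^*+1$. This is impossible, since the first $h$ of them are feasible. Thus $\alpha=3/4$ works for $I_0$.

Suppose that $\alpha$ works for one round, and exclude the event that $\ell=n^\alpha$ is not good. As in (7), the restricted root polygon contains $[k^\circ-\delta\ell,k^\circ+\delta\ell]\times[0,g-1]$, where $g=\delta n^{\alpha/2}$. Choose $\alpha'$ with

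$$2/3<\alpha'<1/2+\alpha/4<\alpha.$$

Steer from the root to $(k^\circ\pm\lceil n^{\alpha'}\rceil,g-1)$. By (5), the reduced cost is $O(n^{2\alpha'-1})=o(g)$. Both completions lie in the rectangle and have value above $z^*$. Hence $\alpha'$ works for the next round. □

Finally we consider the reduction of [12]. Let $A=\sum a_i$ and $C=\sum c_i$, and truncate all capacities at $A$. The instance SKP has capacity $3nA$. It has *small* items of weight $a_i+A$ and value $c_i+C$. For $k=1,\dots,n$ it has a *large* item of weight $(3n-k)A-b(k)$ and value $(2n+1-k)C$. By Theorem 3 of [12], its optimal value is $z^*+(2n+1)C$. Branch-and-bound performed very poorly on SKP in the experiments reported there.

**Proposition 13.** *Assume (1) and*

$$\beta\ne\int_s^{1+s}v\max\{0,1-v\}\,dv,\qquad s=\beta/\mu.$$

*For every $\varepsilon>0$, with probability at least $1-\varepsilon$, every tree for SKP that branches on single variables and fathoms by the linear relaxation has $2^{\Omega(n)}$ nodes.*

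**Proof.** By the law of large numbers, $C/A=1+O(1/a')+o(1)$ in probability. Likewise, for fixed $t$,

$$\frac1n\sum_{c_i\ge tv_i}v_i=\int_s^{1+s}v\max\{0,1-tv\}\,dv+O(1/a')+o(1).$$

The integral is continuous in $t$ and differs from $\beta$ at $t=1$. For large $a_0$ it follows that, with probability $1-o(1)$, $|\lambda-C/A|$ is bounded below by a positive constant. Also $b(k^\circ)=ax^\circ-e(x^\circ)<A$, so this capacity is not truncated.

Take $R=\rho n$ and $H$ as in Lemma 7(a). Consider a node whose small items form a near state, and which allows large item $k^\circ$ to be packed and all other large items to be omitted. Make this choice. Steer the small items to $(k^\circ,\pm H)$, with the sign of $\lambda-C/A$.

The total weight now exceeds the SKP capacity by $e(x)$, which may be negative. Since $|e(x)|<A$ for small $\rho$, we can make the constraint tight by changing one free small item fractionally. This changes the value by $-e(x)C/A+O(1)$. The linear relaxation is therefore at least

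$$(2n+1)C+Z+|\lambda-C/A|\,H-2M_1\rho H-O(1).$$

For small $\rho$ this exceeds the optimum. The descent of Lemma 8, with the large items chosen as above, reaches $2^{\lfloor H/2\rfloor}$ different nodes. □

The gaps behind these results come from relaxing the link between cardinality and capacity. If one instead solves the linear program with $|x|=k$ and $ax\le b(k)$ for each $k$, a basic solution has either no fractional variable or two that sum to 1. Choosing the lighter of these two items loses at most one item value. That bound has no growing gap at the root, and the lower bounds above do not apply to it.
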